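# Neighbor Systems and the Greedy Algorithm: A Proof by Two Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartvigsen showed that a greedy algorithm, which scans the directions once in order of decreasing slope, maximizes a linear function over any finite neighbor system from any feasible starting vector. The slopes are assumed distinct, which a perturbation of the objective ensures. His proof rests on a characterization of neighbor systems by cones. We derive both results from one short lemma, whose proof applies the defining axiom twice. The validity of the algorithm follows from the lemma and the triangle inequality, without the cone characterization. The characterization follows from the lemma and Farkas' lemma.

## § 1. Introduction

This paper gives short proofs of the two main results of Hartvigsen [6] on *neighbor systems*: the validity of his greedy algorithm on finite systems, and his characterization of these systems by cones. We begin by recalling the work on which the proofs bear.

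**Jump systems.** Bouchet and Cunningham [3] defined these sets of integral vectors, which include matroids and delta-matroids. They gave a greedy algorithm and showed that the convex hull of a jump system is a bisubmodular polyhedron. Ando, Fujishige, and Naitoh [1] proved that a local minimum of a separable convex function on a finite jump system is a global minimum.

**Neighbor systems.** Hartvigsen [6], [7] extended jump systems by allowing gaps of any length. His proof for the greedy algorithm, as outlined in [6, §§ 4–5], has three stages. The first is the cone characterization: for feasible $x$ and $y$, the vector $y-x$ is a nonnegative combination of moves from $x$ to neighbors between $x$ and $y$. The second deduces that local search, and in particular steepest ascent, reaches an optimum. The third shows that the greedy algorithm behaves like steepest ascent.

**Reduction to jump systems.** Shioura [10] later showed that each neighbor system has the same neighborhood structure as some jump system, and that its convex closure is an integral bisubmodular polyhedron. These structure theorems make the theory of [3] available for neighbor systems.

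**Steepest augmentation.** De Loera, Hemmecke, and Lee [4], extending work of Edmonds and Karp and of Bland, studied linear and integer programs under augmentations that are steepest in the $\ell_1$-norm. They showed that the steepness never increases and that no direction is used twice. Their argument also starts from a decomposition of $y-x$ into sign-compatible moves, supplied in their setting by circuits or Graver bases.

We show that the greedy algorithm can be justified without a decomposition of $y-x$ or a structure theorem. It is enough to know that if some feasible vector rises from $x$ with slope greater than $\lambda$, then so does a neighbor of $x$. This is Lemma 3.1, and it comes directly from the axiom. We take a nearest such vector $y$, make one exchange from $y$ at the least profitable coordinate, and make one exchange from $x$ at the most profitable coordinate. The lemma makes a single inequality an invariant of the algorithm, and the last instance of that inequality says that the output is optimal. The cone characterization and the agreement with steepest ascent, which were stages of the earlier proof, become consequences. The only outside result used is Farkas' lemma, and it is needed only for the characterization.

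Several ingredients are familiar. Exchanging at a coordinate of extreme weight is the classical device behind greedy algorithms for matroids and their relatives (see [2], [3]). Arguing on the distance to a better point is standard in discrete convex analysis (see, e.g., [8]). The monotonicity of slopes that we use is the counterpart of [4, Lemma 5]. A related polyhedral statement, the Gelfand–Serganova description of the edges of a delta-matroid polytope, has a recent direct proof by Ding and Kim [5, § 7.1]. Our contribution is the two-exchange proof of Lemma 3.1 and the derivation of both results from it. The extended abstract [6] omits its proofs, and we have not consulted the full texts of [7] and [10]. The comparison above therefore rests on the outline in [6] and on the main statements of [10].

Section 2 fixes the definitions and Section 3 proves the lemma. Section 4 treats the algorithm and Section 5 the characterization. Section 6 checks that the proof also covers the more general sets of directions proposed in [6].

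## § 2. Definitions

In this section we recall the notions of [6]. Let $E$ be a nonempty finite set and let $\mathcal F\subseteq\mathbf Z^E$ be nonempty. We assume that $\mathcal F$ is finite only where we say so. We write $wx$ for the inner product and $\|x\|=\sum_{i\in E}|x(i)|$. The set of vectors *between* $x$ and $y$ is

$$[x,y]=\{z\in\mathbf Z^E:\ \min(x(i),y(i))\le z(i)\le\max(x(i),y(i))\text{ for all } i\in E\}.$$

A *direction* is a vector $d\in\{0,\pm1\}^E$ with $\|d\|\in\{1,2\}$. For $x\in\mathcal F$, the *neighbor* of $x$ in direction $d$ is the first of $x+d,\ x+2d,\ldots$ that belongs to $\mathcal F$, if there is one. A *neighbor function* $N$ selects a subset $N(\mathcal F,x)$ of the neighbors of each $x\in\mathcal F$.

**Definition 2.1.** The set $\mathcal F$ is an *$N$-neighbor system* if, whenever $x,y\in\mathcal F$ and $x(i)\ne y(i)$, some $z\in N(\mathcal F,x)\cap[x,y]$ has $z(i)\ne x(i)$.

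We call such a $z$ an *exchange from $x$ toward $y$ at $i$*. It arises from $x$ by moving coordinate $i$, and at most one other coordinate, toward $y$ by a common positive amount. Coordinates on which $x$ and $y$ agree do not move.

## § 3. Two Exchanges

In this section we prove the lemma from which the other results follow. Its case $\lambda=0$ is Corollary 5.2 of [6], obtained there from the cone characterization.

**Lemma 3.1.** *Let $\mathcal F$ be an $N$-neighbor system, let $x\in\mathcal F$, $w\in\Re^E$ and $\lambda\in\Re$, and put*

$$f(z)=w(z-x)-\lambda\|z-x\|.$$

*If $y\in\mathcal F$ and $f(y)>0$, then $f(z)>0$ for some $z\in N(\mathcal F,x)\cap[x,y]$.*

*Proof.* Among the vectors of $\mathcal F\cap[x,y]$ on which $f$ is positive, take one nearest to $x$ and rename it $y$. This can only shrink $[x,y]$. Every other vector of $\mathcal F\cap[x,y]$ is strictly nearer to $x$, and so has $f\le0$.

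Let $S=\{i:x(i)\neq y(i)\}$, and put $g(i)=w(i)\operatorname{sgn}(y(i)-x(i))-\lambda$ for $i\in S$. Then

$$f(z)=\sum_{i\in S}g(i)\,|z(i)-x(i)|\qquad\text{for all } z\in[x,y].\tag{3.1}$$

Let $p\in S$ maximize $g$ and let $q\in S$ minimize $g$. Since $f(y)>0$, we have $g(p)>0$.

Let $y'$ be an exchange from $y$ toward $x$ at $q$. Then $f(y')\le 0<f(y)$. By (3.1), the positive number $f(y)-f(y')$ is a positive multiple of $g(q)$, or of $g(q)+g(k)$ for some $k\in S$. Since $g(p)>0$ and $g(p)\ge g(k)$, both cases give

$$g(p)+g(q)>0.$$

Let $z$ be an exchange from $x$ toward $y$ at $p$. By (3.1), $f(z)$ is a positive multiple of $g(p)$, or of $g(p)+g(l)$ for some $l\in S$. Since $g(l)\ge g(q)$, both cases give $f(z)>0$. □

## § 4. The Greedy Algorithm

In this section we state the algorithm of [6, § 4] and prove its validity. For $w\in\Re^E$, the *slope* of a direction $d$ is $wd/\|d\|$. As in [6], we make the following assumption. The first remark after the proof shows how to handle an arbitrary $w$.

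**A1** Distinct directions have distinct slopes.

**Greedy Algorithm:**

**Input:** A finite $N$-neighbor system $\mathcal F$, a starting vector $x_0\in\mathcal F$, and $w\in\Re^E$ satisfying A1.

**Step 0:** Put $x\leftarrow x_0$. List the directions of positive slope as $d_1,\ldots,d_s$, in order of decreasing slope.

**Step 1:** For $i=1,\ldots,s$, perform *pass $i$*: while $N(\mathcal F,x)$ contains a vector $x+bd_i$ with $b$ a positive integer, replace $x$ by that vector.

**Step 2:** Output $x$.

**Theorem 4.1.** *For every finite $N$-neighbor system $\mathcal F$, every $x_0\in\mathcal F$, and every $w$ satisfying A1, the Greedy Algorithm terminates with a vector that maximizes $wx$ over $\mathcal F$.*

*Proof.* Each move increases $wx$ and $\mathcal F$ is finite, so the algorithm terminates. Let $\lambda_i$ be the slope of $d_i$ for $i\le s$, and put $\lambda_{s+1}=0$. We claim that the current vector $x$ satisfies

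$$w(y-x)\le\lambda_i\|y-x\|\qquad\text{for all } y\in\mathcal F\tag{4.1}$$

throughout pass $i$, and that the output satisfies (4.1) with $i=s+1$. The latter statement is the theorem.

By Lemma 3.1, condition (4.1) holds if and only if it holds for all $y\in N(\mathcal F,x)$. That is, it holds if and only if every member of $N(\mathcal F,x)$ lies in a direction of slope at most $\lambda_i$. In particular, it holds at the start of pass 1.

Suppose that (4.1) holds and pass $i$ moves from $x$ to $x'$. Then $w(x'-x)=\lambda_i\|x'-x\|$ and $\lambda_i>0$. For every $y\in\mathcal F$, the triangle inequality gives

$$w(y-x')\le\lambda_i\big(\|y-x\|-\|x'-x\|\big)\le\lambda_i\|y-x'\|.$$

So (4.1) holds at $x'$.

When pass $i$ ends, $N(\mathcal F,x)$ has no member in the directions $d_1,\ldots,d_{i-1}$, by (4.1) and A1. It has none in direction $d_i$, because the pass has ended. All other directions have slope at most $\lambda_{i+1}$. Hence (4.1) holds with $i+1$ in place of $i$, and the claim follows by induction. □

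**Remark:** Let $w$ be arbitrary, write $E=\{1,\ldots,n\}$, and put $w_\varepsilon=w+(\varepsilon,\varepsilon^2,\ldots,\varepsilon^n)$. The vectors $d/\|d\|$ are pairwise distinct, so the $w_\varepsilon$-slopes of two distinct directions differ by a nonzero polynomial in $\varepsilon$. Thus $w_\varepsilon$ satisfies A1 for all small $\varepsilon>0$. Since $\mathcal F$ is finite, for small $\varepsilon$ every maximizer of $w_\varepsilon$ also maximizes $w$. No value of $\varepsilon$ has to be computed. In Step 0, keep the directions for which $(wd,d(1),\ldots,d(n))/\|d\|$ is lexicographically positive, and list them in decreasing lexicographic order of these vectors.

**Remark:** By (4.1), each move of the algorithm is steepest among the moves to all other vectors of $\mathcal F$. Under A1 the steepest member of $N(\mathcal F,x)$ is unique. The algorithm therefore visits exactly the same vectors as steepest ascent, which is variant 3 in [6, § 4].

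## § 5. Characterizing Neighbor Systems

In this section we prove Theorem 5.1 of [6]. We use Farkas' lemma in the following form (see [9, § 7.3]): if $v\in\Re^E$ is not a nonnegative combination of the members of a finite set $V\subseteq\Re^E$, then some $w\in\Re^E$ satisfies $wv>0$ and $wu\le0$ for all $u\in V$.

**Theorem 5.1.** *Let $N$ be a neighbor function. A nonempty set $\mathcal F\subseteq\mathbf Z^E$ is an $N$-neighbor system if and only if, for all distinct $x,y\in\mathcal F$, there are $z_1,\ldots,z_m\in N(\mathcal F,x)\cap[x,y]$ and positive reals $a_1,\ldots,a_m$ with*

$$y-x=\sum_{j=1}^m a_j(z_j-x).\tag{5.1}$$

*Proof.* If (5.1) holds and $x(i)\ne y(i)$, then some $z_j$ has $z_j(i)\ne x(i)$, as Definition 2.1 requires.

Conversely, let $\mathcal F$ be an $N$-neighbor system and let $x,y\in\mathcal F$ be distinct. The set $V=\{z-x: z\in N(\mathcal F,x)\cap[x,y]\}$ is finite. By Lemma 3.1 with $\lambda=0$, every $w$ with $w(y-x)>0$ has $wu>0$ for some $u\in V$. By Farkas' lemma, $y-x$ is a nonnegative combination of the members of $V$. Deleting the terms with coefficient zero gives (5.1). □

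## § 6. Further Generalizations

In this section we consider the extension proposed in [6, § 8]. Replace the directions by any finite set $\mathcal D$ of nonzero vectors in $\mathbf Z^E$. Define neighbors, a neighbor function $N_{\mathcal D}$, slopes, and the Greedy Algorithm as before, allowing $s=0$. Following [6], call $\mathcal F$ an *$N_{\mathcal D}$-neighbor system* if all distinct $x,y\in\mathcal F$ admit a representation (5.1) with $a_j>0$ and $z_j\in N_{\mathcal D}(\mathcal F,x)\cap[x,y]$.

**Proposition 6.1.** *Let $\mathcal F$ be a finite $N_{\mathcal D}$-neighbor system, and suppose that the members of $\mathcal D$ have distinct slopes under $w$. Then the Greedy Algorithm, started at any $x_0\in\mathcal F$, maximizes $wx$ over $\mathcal F$.*

*Proof.* Let $x$, $y$ and $f$ be as in Lemma 3.1, and put $c(i)=w(i)-\lambda\operatorname{sgn}(y(i)-x(i))$ for $i\in E$. Then $f(z)=c(z-x)$ for $z\in[x,y]$, so (5.1) gives $f(y)=\sum_j a_jf(z_j)$. Hence $f(y)>0$ forces $f(z_j)>0$ for some $j$, which is the conclusion of Lemma 3.1. (This averaging step is the one in [4, Lemma 4].) The proof of Theorem 4.1 uses the neighbor axiom and the form of the directions only through that conclusion, so it applies unchanged. □
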